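# When No Low-Rank Game Has the Right Equilibrium Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncating the singular value decomposition of a zero-sum game can move its equilibrium set by a constant at arbitrarily small spectral error. We show that no other choice of low-rank matrix avoids this, even at almost full rank. For every large $n$ there is an $n\times n$ game, as close to rank one as desired, whose equilibrium set lies at Euclidean Hausdorff distance at least $c\sqrt{1-k/n}$ from that of every $n\times n$ game of rank $k\le n-5$. Here $c>0$ is an absolute constant. The rate is attained on this game for $k\le n-\log n$, and the failure extends to approximate equilibrium sets on an open set of games. The cause is rigidity: a matrix that nearly reproduces the equilibrium set must nearly reproduce the constraints that define it. A second family realizes any $k+1$ prescribed nonzero singular values and stays at distance more than $1/30$ from every game of rank at most $k$. Both obstructions require multiple equilibria. When the equilibrium is unique, rank $k+s+4$ suffices for distance $\sqrt{2/s}$ at spectral error arbitrarily close to $\sigma_{k+1}$, and the constant $\sqrt2$ is optimal.

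## 1 Introduction

A low-rank payoff matrix is cheap to store and to multiply, so it is a natural substitute for a large zero-sum game. If the two matrices are close entrywise, an equilibrium of the substitute has low exploitability in the original. Reproducing the *set* of equilibria asks for more: the substitute must neither lose optimal strategies nor acquire distant new ones.

Anonymous (2027, Theorem 4.1) proved that the truncated singular value decomposition (SVD) fails this test. Their witness is a constant $2\times2$ matrix plus a small multiple of matching pennies. Rank-one truncation moves its equilibrium set by $1$ while the spectral error tends to zero. That theorem concerns one compressor at one rank, and its witness has the same equilibrium as another rank-one game, matching pennies itself.

For arbitrary rank-$k$ substitutes, the best lower bound we know of follows from the small supports of low-rank games (Lipton et al., 2003). It equals $\sqrt{2/(k+1)-2/n}$ and vanishes as $k$ grows. This leaves open whether a well-chosen matrix of moderate rank always reproduces the equilibrium set to a given accuracy.

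We show that it need not. Our lower bounds allow the substitute to be any real matrix on the same actions, with no limit on its entries, its distance from the original, or the time spent finding it. We prove three results.

- **No compressor works at any fixed fraction of full rank.** A single game, arbitrarily close to rank one, forces distance $c\sqrt{1-k/n}$ for all $k\le n-5$ (Theorem 4.1). This exceeds the support bound by a factor of order $\sqrt k$. For $k\le n-\log n$ it is the true order on this game (Proposition 4.3).
- **A single rank can be indispensable.** For every $k$ and every choice of $k+1$ nonzero singular values, some game with that spectrum is at distance more than $1/30$ from all games of rank at most $k$ (Theorem 4.5).
- **A unique equilibrium can always be compressed.** Adding $\lceil2/\delta^2\rceil+4$ to the rank gives distance at most $\delta$ with essentially the spectral error of truncation. No margin or conditioning hypothesis is needed, and the constant $2$ is optimal (Theorem 5.1).

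## 2 Related Work

The closest work is Anonymous (2027). Besides the impossibility theorem above, it preserves the equilibrium set exactly when compression is exact on a face and its residual stays below an outside-action margin. Bohnenblust et al. (1950) and Gale & Sherman (1950) characterize the polytopes that occur exactly as solution sets of matrix games. Kannan & Theobald (2010) and Alon et al. (2013) use low-rank approximation to find strategies that are approximately optimal in payoff. Random projections of linear programs likewise preserve feasibility, values, or dual bounds (Vu et al., 2018; Dey & Xu, 2026). These results do not give lower bounds on the rank needed to approximate a whole equilibrium set.

Our proofs use several known ideas. Rounding a system of inequalities and then counting follows Rothvoß (2013). Assigning each inequality to at most one target resembles the hiding sets of Kaibel & Weltge (2015), and subsampling a dual certificate is a form of Maurey's method (Pisier, 1981). The spectral bound on entrywise low-rank approximation is standard (Klivans & Sherstov, 2010), as is the use of the Borsuk–Ulam theorem in approximation theory (DeVore et al., 1989). Section 5 adapts the anchoring of Anonymous (2027), vertex rounding in the style of Beck & Fiala (1981), and the generic perturbation with which Wu et al. (2024) enforce uniqueness.

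## 3 Problem Setup

A game is a matrix $M\in\mathbb R^{n\times n}$ with value $v(M)=\max_x\min_yx^\top My$, where $x,y$ range over the simplex $\Delta_n$. For $\epsilon\ge0$ put
$$X_\epsilon(M)=\{x\in\Delta_n:M^\top x\ge(v(M)-\epsilon)\mathbf 1\},\qquad Y_\epsilon(M)=\{y\in\Delta_n:My\le(v(M)+\epsilon)\mathbf 1\}.$$
Write $\mathrm{NE}_\epsilon=X_\epsilon\times Y_\epsilon$ and $\mathrm{NE}=\mathrm{NE}_0$. The Euclidean Hausdorff distance is $d_H$. The distance between two products is at least the distance between either pair of factors. The all-ones matrix is $J$, the singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $\|\cdot\|_{\max}$ is the largest absolute entry. If $x,x'\in\Delta_n$ and $x$ has at most $s$ nonzero entries, then
$$\|x-x'\|_1=2\sum_i(x_i-x_i')_+\le2\sqrt s\,\|x-x'\|_2.\tag{1}$$

**Optimal compression.** No rank-$k$ compressor can do better on $M$ than
$$D_k(M)=\inf\{d_H(\mathrm{NE}(M),\mathrm{NE}(W)):W\in\mathbb R^{n\times n},\ \operatorname{rank}W\le k\}.$$
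If $\hat x$ is optimal in such a $W$, every vertex of $\{x\in\Delta_n:W^\top x=W^\top\hat x\}$ is optimal and has at most $k+1$ nonzero entries. The same holds for the column player. The identity game has only the uniform equilibrium, so for $k<n$ we get the support bound
$$D_k(I_n)\ge\sqrt{2/(k+1)-2/n}.\tag{2}$$

**Packing games.** Let $m=n-1$ and label the actions $0,\dots,m$. The *packing game* of $P\in[0,1]^{m\times m}$ is the matrix $A$ whose column $0$ is zero and whose other entries are
$$A_{0i}=\tfrac12,\qquad A_{ji}=\tfrac12-P_{ij}\qquad(1\le i,j\le m).$$
Row $0$ and column $0$ show that $v(A)=0$. Hence
$$X_0(A)=\Big\{x\in\Delta_n:\sum_{j\ge1}P_{ij}x_j\le\tfrac12\text{ for all }i\Big\},\qquad Y_0(A)=\{e_0\}.$$

**The witness.** Let $O_{ij}=\sin(2\pi ij/m+\pi/4)$ for $1\le i,j\le m$. This scaled Hartley matrix satisfies $O^\top O=(m/2)I$. Let $R$ have zero diagonal and independent uniform signs elsewhere. With $\rho=1/512$ and $\bar P_{ij}=(2+O_{ij})/32$, set
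$$P_{ii}=1,\qquad P_{ij}=\bar P_{ij}+\rho R_{ij}\in[0,\tfrac18]\quad(i\ne j).\tag{3}$$

## 4 Theory

**No Compressor Preserves the Equilibrium Set.** Our main result applies to every matrix of a given rank, and to all ranks at once.

**Theorem 4.1 (Incompressibility).** *There are absolute constants $c>0$ and $n_0$ with the following property. For each $n\ge n_0$ there is an $n\times n$ packing game $A$ such that, for all $0\le k\le n-5$, all $W\in\mathbb R^{n\times n}$ of rank at most $k$, and all $\epsilon\ge0$,*
$$d_H(X_0(A),X_\epsilon(W))\ge c\sqrt{1-k/n}.$$
*Consequently, for every $b>0$ the game $M_b=J+bA$ satisfies*
$$\sigma_2(M_b)\le bn/2\qquad\text{and}\qquad D_k(M_b)\ge c\sqrt{1-k/n}.$$

Taking $k=1$ and $b\to0$ recovers the absence of a spectral-error modulus for truncation. Taking $k=\lfloor0.99n\rfloor$ shows that every compressor can incur a constant error while keeping 99% of the rank. We do not optimize $c$, and the proof gives a very small value.

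**The Equilibrium Set Determines Its Constraints.** Theorem 4.1 rests on a converse to perturbation bounds: closeness of solution sets forces closeness of matrices. For $B\in\mathbb R^{n\times n}$ write $X_B=\{x\in\Delta_n:Bx\ge0\}$.

**Theorem 4.2 (Rigidity).** *There are absolute constants $\delta_0,C_0>0$ such that the packing game $A$ of (3) has the following property with probability tending to $1$ as $n\to\infty$. Whenever $X_B$ is nonempty and $d_H(X_B,X_0(A))\le\delta$ with $0<\delta\le\delta_0$, some matrix $P'$ satisfies*
$$\operatorname{rank}P'\le\operatorname{rank}B+1,\qquad\|P'-P\|_{\max}\le C_0\delta.$$

The difficulty is that $B$ has unrestricted entries. A constraint with one huge coefficient is switched off by a tiny probability on the corresponding action, so it need not be even approximately valid on $X_0(A)$. We show that such constraints can only act in large groups. A small random sample of them would then encode the signs $R_{ij}$ in too few bits. Each row of $P$ therefore needs its own well-scaled constraint, and this uses all but one row of $B$.

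The square-root rate cannot be improved on packing games.

**Proposition 4.3 (Matching upper bound).** *Every $n\times n$ packing game satisfies $D_k(A)\le60\sqrt{1-k/n}$ for $0\le k\le n-\log n$.*

For approximate equilibrium sets, the lower bound survives arbitrary small changes of the payoffs.

**Corollary 4.4 (An open set of games).** *Let $A$, $k$ and $W$ be as in Theorem 4.1. If $\epsilon>0$ and $\|M-A\|_{\max}\le\epsilon/2$, then for every $\epsilon'\ge0$,*
$$d_H(\mathrm{NE}_\epsilon(M),\mathrm{NE}_{\epsilon'}(W))\ge c\sqrt{1-k/n}-6\epsilon.$$

**One Lost Rank Can Cost a Constant.** With exponentially many actions, the failure occurs when only one singular value is discarded, however small it is.

**Theorem 4.5 (Arbitrary spectrum).** *For every $k\ge1$ and all $\sigma_1\ge\dots\ge\sigma_{k+1}>0$, there is a game $M$ with $n\le2\cdot2001^{k+1}$ and exactly these nonzero singular values such that*
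$$d_H(\mathrm{NE}(M),\mathrm{NE}(W))>1/30$$
*for every $W\in\mathbb R^{n\times n}$ of rank at most $k$.*

The actions form a net of the sphere $S^k$, and a strategy is optimal exactly when its barycenter is zero. A rank-$k$ matrix must confuse two mixtures concentrated near antipodal points. This creates an optimal strategy with too much weight on one action. Appendix A proves all five statements.

## 5 Method

**Compression Around a Unique Equilibrium.** The witnesses of Theorems 4.1 and 4.5 have large equilibrium sets. When the equilibrium is unique, a rank independent of $n$ is enough.

**Theorem 5.1 (Unique equilibria compress).** *Let $M$ have a unique equilibrium. For all integers $0\le k<n$ and $s\ge1$ and every $\xi>0$, there is a game $W$ with a unique equilibrium such that*
$$\operatorname{rank}W\le k+s+4,\qquad\|M-W\|_2\le\sigma_{k+1}(M)+\xi,\qquad d_H(\mathrm{NE}(M),\mathrm{NE}(W))<\sqrt{2/s}.$$

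The construction first adds a rank-two correction to the truncated SVD, which restores the payoffs against both equilibrium strategies. It then replaces those strategies by nearby sparse ones with the same payoff vectors. Finally, a small perturbation isolates an equilibrium next to the sparse pair. The construction takes the equilibrium as input, so it is a representation result and gives no faster solver.

By (2) and the case $k=0$ of the theorem, the supremum of $D_r(M)$ over games with a unique equilibrium is $(1+o(1))\sqrt{2/r}$ as $r\to\infty$ with $r=o(n)$. By Theorem 4.1, the supremum over all games is of order $1$ in the same range.

## A Proofs

### A.1 Probes and repair cost

A *probe* is a vector $u\in\mathbb R^m_{\ge0}$ with at most two nonzero entries and $\|u\|_1\le2$. It is *feasible* if $Pu\le\mathbf 1$. Define
$$\alpha(u)=(1-\|u\|_1,\ u)\in\mathbb R^n,\qquad x(u)=(1-\tfrac12\|u\|_1,\ \tfrac12u)\in\Delta_n.$$
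The probe is feasible exactly when $x(u)\in X_0(A)$. The positive and negative parts of $\alpha(u)$ have $\ell_1$ norm at most $2$ and $1$, respectively.

For a nonnegative matrix $H$ with columns $0,\dots,m$, define
$$\operatorname{cost}_H(u)=\min\{\|z\|_1:z\ge0,\ H(\alpha(u)+z)\ge0\}.$$
The choice $z=e_0$ shows that the cost is at most $1$. It is unchanged by positive scaling of rows or by adding zero rows, and it is $0$ if $H$ has no rows. Linear programming duality gives
$$\operatorname{cost}_H(u)=\max\{-t^\top H\alpha(u):t\ge0,\ H^\top t\le\mathbf 1\}.\tag{4}$$
Row $\ell$ is *violated* by $u$ if $(H\alpha(u))_\ell<0$. Since $H\ge0$, an optimal $t$ in (4) can be taken to vanish on all rows that are not violated.

**Lemma A.1.** *Let $A$ be the packing game of $P$, and suppose $d_H(X_B,X_0(A))\le\delta\le1/48$. There is a nonnegative matrix $H$ with at most $n$ rows, with $H_{\ell0}=1$ for all $\ell$ and $\operatorname{rank}H\le\operatorname{rank}B$, such that for every probe $u$:*

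*(a) if $u$ is feasible, then $\operatorname{cost}_H(u)\le64\delta$;*

*(b) $(Pu)_i\le1+300\delta+24\operatorname{cost}_H(u)$ for all $i$.*

*Proof.* Let $V_0$ have columns $e_0$ and $(e_0+e_j)/2$ for $1\le j\le m$. These lie in $X_0(A)$, and $V_0\alpha(u)=x(u)$. Replace each column by a point of $X_B$ within Euclidean distance $\delta$, and call the result $V$. By (1), each column moves by at most $4\delta$ in $\ell_1$. The columns of $V_0^{-1}$ are $e_0$ and $2e_j-e_0$. Therefore
$$\|Vz\|_1\ge(\tfrac13-4\delta)\|z\|_1\ge\tfrac14\|z\|_1\quad\text{for all }z,\qquad\|V\alpha(u)-x(u)\|_1\le12\delta.$$
Also $V\ge0$, $V_{jj}\ge1/3$, and $BV\ge0$. Obtain $H$ from $BV$ by deleting the rows with a zero in column $0$ and scaling the others to have a $1$ there. Write $\alpha=\alpha(u)$.

(a) By (1), some $\hat x\in X_B$ has $\|\hat x-x(u)\|_1\le4\delta$. Put $z=V^{-1}\hat x-\alpha$. Then $\|z\|_1\le4(4\delta+12\delta)=64\delta$ and $H(\alpha+z)\ge0$. As $H\ge0$, the last inequality also holds with $z_+$ in place of $z$.

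(b) Let $z$ attain $\kappa=\operatorname{cost}_H(u)$, and put $x'=V(\alpha+z)$ and $\theta=12\delta+\kappa$. Only coordinate $0$ of $\alpha+z$ can be negative, so the deleted rows are satisfied too and $Bx'\ge0$. Moreover $\|x'-x(u)\|_1\le\theta$, so the negative part $x'_-$ has $\ell_1$ norm at most $\theta$.

The vector $x''=x'+3Vx'_-$ is nonnegative, satisfies $Bx''\ge0$, and is within $4\theta$ of $x(u)$ in $\ell_1$. Its coordinate sum lies in $[1,1+4\theta]$. Normalizing it gives a point of $X_B$ within $8\theta$ of $x(u)$. Hence some $x\in X_0(A)$ has $\|x-x(u)\|_2\le8\theta+\delta$. Since $P\ge0$, we have $\sum_{j\in\operatorname{supp}u}P_{ij}x_j\le1/2$, and so
$$(Pu)_i\le1+2\sqrt2\,(97\delta+8\kappa)\le1+300\delta+24\kappa.\qquad\square$$

For an integer $Q\ge1$, a *$Q$-code* is a nonnegative integer matrix with $n$ columns and all row sums at most $(Q+1)n$.

**Lemma A.2.** *For every nonnegative $H$ without zero rows there is a $Q$-code $Z$ with the same number of rows such that $|\operatorname{cost}_Z(u)-\operatorname{cost}_H(u)|\le3/Q$ for all probes $u$.*

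*Proof.* Let $\mu_\ell$ be the mean of row $\ell$, and put $Z_{\ell j}=\lceil QH_{\ell j}/\mu_\ell\rceil$. This is a $Q$-code. It has the same cost as the matrix $\tilde H_{\ell j}=\mu_\ell Z_{\ell j}/Q$, and $0\le\tilde H_{\ell j}-H_{\ell j}\le\mu_\ell/Q$.

Let $z$ be optimal for one of $H,\tilde H$. The positive and negative parts of $\alpha(u)+z$ each have $\ell_1$ norm at most $3$. Switching to the other matrix therefore changes constraint $\ell$ by at most $3\mu_\ell/Q$. Adding $3/(Qn)$ to every coordinate of $z$ restores all constraints. $\square$

### A.2 The random signs

Put $\gamma=\rho/100$. Fix $p\in(0,1)$ so small that $Q=\lceil10/(p\gamma)\rceil$ satisfies
$$6p\log(e(Q+2))\le1/32.$$
This is possible because $p\log(1/p)\to0$. Then set
$$K=\frac{24}{p\gamma},\qquad\delta_0=\frac1{1000K},\qquad C_0=8000+128K.$$
All of these are absolute constants.

For $i\ne j$ define the probe $u^{ij}=(1-\bar P_{ij}/2)e_i+e_j/2$, which does not depend on $R$. For the matrix (3),
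$$(Pu^{ij})_i=1+\rho R_{ij}/2,\qquad(Pu^{ij})_{i'}\le5/8\quad(i'\ne i).\tag{5}$$
A code $Z$ *predicts* $R_{ij}=+1$ if $\operatorname{cost}_Z(u^{ij})>p\gamma/2$, and predicts $-1$ otherwise.

**Lemma A.3.** *With probability tending to $1$, both of the following hold.*

*(a) For every nonempty $S\subseteq\{1,\dots,m\}$, every $Q$-code with at most $6p|S|$ rows correctly predicts fewer than three quarters of the signs $R_{ij}$ with $i\in S$ and $j\ne i$.*

*(b) Every singular value of $P-J/16$ is at least $\sqrt m/200$.*

*Proof.* (a) Let $|S|=h$ and $m\ge3$. There are $\binom{(Q+2)n}{n}\le(e(Q+2))^n$ possible rows. After padding with zero rows, the number of codes is at most $e^{hn/32}\le e^{h(m-1)/16}$. By Hoeffding's inequality, a fixed code gets at least three quarters of the $h(m-1)$ signs right with probability at most $e^{-h(m-1)/8}$. The total failure probability is at most $\sum_{h\ge1}m^he^{-h(m-1)/16}$, which tends to zero.

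(b) Take a $1/4$-net of the unit sphere of size at most $9^m$. Then $\|R\|_2\le2\max x^\top Ry$, with $x,y$ in the net. For each pair, Hoeffding's inequality gives $\Pr(x^\top Ry>4\sqrt m)\le e^{-8m}$. Thus $\|R\|_2\le8\sqrt m$ with probability at least $1-81^me^{-8m}$.

The matrix $P-J/16$ is $(O+R/16)/32$ plus a diagonal matrix of norm at most $1$. Its least singular value is then at least $(2^{-1/2}-2^{-1})\sqrt m/32-1$, which exceeds $\sqrt m/200$ for large $m$. $\square$

### A.3 Proof of Theorem 4.2

Assume that $R$ satisfies Lemma A.3(a). Given $B$ and $\delta$, take $H$ from Lemma A.1 and put $G_{\ell j}=H_{\ell0}-H_{\ell j}$ for $j\ge1$. Then
$$\operatorname{rank}G\le\operatorname{rank}B,\qquad G_{\ell j}\le1,\qquad H\alpha(u)=\mathbf 1-Gu.$$
Call row $\ell$ *tame* if $\max_jH_{\ell j}\le K$, and *wild* otherwise. Every $t$ allowed in (4) has $t_\ell\le1/K$ on wild rows.

*Step 1 (a tame row serves at most one index).* For a tame row $\ell$, the vector $t=e_\ell/K$ is allowed in (4). By Lemma A.1(a), every feasible probe satisfies
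$$(Gu)_\ell\le1+64K\delta\le16/15.\tag{6}$$
The probe $\frac89(e_i+e_j)$ is feasible for $i\ne j$, so $G_{\ell i}+G_{\ell j}\le6/5$. Say that a tame row $\ell$ *owns* $i$ if $G_{\ell i}>3/5$. Each tame row owns at most one index.

An *$i$-probe* is a probe $u=ae_i+be_j$ with $j\ne i$, $\frac12\le a\le\frac{11}{10}$, and $b\in\{0,\frac12\}$. If $\ell$ is tame and does not own $i$, then
$$(Gu)_\ell=(a-b)G_{\ell i}+b(G_{\ell i}+G_{\ell j})\le\tfrac35(a+b)<1.$$
So an $i$-probe can violate only wild rows and owners of $i$.

*Step 2 (every index has an owner).* Let $S$ be the set of indices without an owner, and suppose $h=|S|\ge1$. There are at least $m-h$ tame rows, hence at most $h+1\le2h$ wild rows. Form $H'$ by keeping each wild row independently with probability $p$ and deleting all other rows.

Fix $i\in S$ and $j\ne i$. If $R_{ij}=-1$, then $u^{ij}$ is feasible by (5), and for every sample
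$$\operatorname{cost}_{H'}(u^{ij})\le\operatorname{cost}_H(u^{ij})\le64\delta\le p\gamma/10.$$

If $R_{ij}=+1$, then (5) and Lemma A.1(b) give
$$\operatorname{cost}_H(u^{ij})\ge(\rho/2-300\delta)/24\ge2\gamma.$$
Take an optimal $t$ in (4) supported on violated rows. These rows are wild by Step 1. Since $(Gu^{ij})_\ell\le3/2$, each term $t_\ell((Gu^{ij})_\ell-1)$ lies in $[0,1/K]$. The restriction of $t$ is allowed in (4) for $H'$, so the sum of the retained terms is a lower bound on $\operatorname{cost}_{H'}(u^{ij})$. This sum has mean $\mu\ge2p\gamma$ and variance at most $\mu/K$. Chebyshev's inequality yields
$$\Pr\big(\operatorname{cost}_{H'}(u^{ij})<p\gamma\big)\le\frac4{K\mu}\le\frac1{12}.$$

By Markov's inequality, this event occurs for more than $h(m-1)/4$ pairs with $R_{ij}=+1$ with probability at most $1/3$. Likewise, $H'$ has more than $6ph$ rows with probability at most $1/3$. Fix a sample for which neither happens, and round it to a code $Z$ by Lemma A.2. Costs change by at most $3/Q\le0.3p\gamma$.

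Every negative sign now has cost at most $0.4p\gamma$. All but at most $h(m-1)/4$ positive signs have cost at least $0.7p\gamma$. Thus $Z$ predicts at least three quarters of the signs correctly, contradicting Lemma A.3(a). Hence $S$ is empty.

*Step 3 (the owner detects the boundary).* Choose an owner for each $i$ and relabel it as row $i$. The owners are distinct, so at most one row $\ell_0$ remains. If $\ell_0$ is tame and owns an index, call that index *exceptional*.

Let $i$ be non-exceptional and put $\theta=4000\delta\le1/10$. Let $u$ be a feasible $i$-probe with $u_i\le1$ and $(Pu)_i=1$. We claim that the $i$-probe $u'=u+\theta e_i$ violates row $i$.

Otherwise $u'$ can violate only $\ell_0$, and only if that row is wild. An optimal $t$ for $u'$ is then zero or a multiple of $e_{\ell_0}$ with coefficient at most $1/K$. Using the same $t$ for $u$ gives
$$\operatorname{cost}_H(u')\le\operatorname{cost}_H(u)+\theta/K\le64\delta+\theta/K.$$
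Since $(Pu')_i=1+\theta$ and $K\ge48$, Lemma A.1(b) gives $\theta\le1836\delta+\theta/2$. This contradicts $\theta=4000\delta$ and proves the claim.

*Step 4 (recovering the entries).* The claim for $u=e_i$ gives $(1+\theta)G_{ii}>1$, so $1-\theta\le G_{ii}\le1$. For $j\ne i$, take $u=ae_i+e_j/2$ with $a=1-P_{ij}/2$. This probe is feasible and has $(Pu)_i=1$. The claim and (6) give
$$(a+\theta)G_{ii}+\tfrac12G_{ij}>1,\qquad aG_{ii}+\tfrac12G_{ij}\le1+64K\delta.$$
With the bounds on $G_{ii}$, these imply
$$P_{ij}-2\theta<G_{ij}\le P_{ij}+2\theta+128K\delta.$$
Let $P'$ agree with $G$ on the non-exceptional rows $i$, and with $P$ on the exceptional row if there is one. Then $\|P'-P\|_{\max}\le C_0\delta$ and $\operatorname{rank}P'\le\operatorname{rank}B+1$. $\square$

### A.4 Proofs of Theorem 4.1 and Corollary 4.4

For large $n$, fix $R$ satisfying both parts of Lemma A.3. We have $X_\epsilon(W)=X_B$ for $B=W^\top-(v(W)-\epsilon)J$, and $\operatorname{rank}B\le k+1$.

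Suppose $d_H(X_B,X_0(A))\le\delta$ with $0<\delta\le\delta_0$, and take $P'$ from Theorem 4.2. The matrix $P'-J/16$ has rank at most $k+3$. The squared Frobenius distance from a matrix to the matrices of rank at most $r$ is $\sum_{i>r}\sigma_i^2$ (Eckart & Young, 1936). Applying this to $P-J/16$ gives
$$m^2C_0^2\delta^2\ge\|P-P'\|_F^2\ge(m-k-3)\,\frac m{200^2}.$$
For $k\le n-5$ we have $m-k-3\ge(n-k)/5$. The first assertion follows with $c=\min\{\delta_0,(200\sqrt5\,C_0)^{-1}\}$. Finally, $\mathrm{NE}(M_b)=\mathrm{NE}(A)$ and $\sigma_2(M_b)\le b\|A\|_2\le bn/2$. $\square$

*Proof of Corollary 4.4.* We have $|v(M)|\le\epsilon/2$, so $X_0(A)\subseteq X_\epsilon(M)\subseteq X_{2\epsilon}(A)$. With $\lambda=\min\{1,4\epsilon\}$, the map $x\mapsto(1-\lambda)x+\lambda e_0$ sends $X_{2\epsilon}(A)$ into $X_0(A)$. It moves points by at most $4\sqrt2\,\epsilon$. Thus $d_H(X_\epsilon(M),X_0(A))\le6\epsilon$, and the triangle inequality completes the proof. $\square$

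### A.5 Proof of Proposition 4.3

Put $r=n-k\ge\log n$. The product of simplices has diameter $2$, so we may assume $r\le n/900$. Let $\Gamma\in\mathbb R^{n\times r}$ have independent standard normal entries. Plan & Vershynin (2014, Lemma 2.1), applied to the unit sphere of $\mathbb R^r$, gives
$$\mathbb E\sup_{\|z\|_2=1}\Big|\tfrac1n\|\Gamma z\|_1-\sqrt{2/\pi}\Big|\le4\sqrt{r/n}\le\tfrac2{15}.$$
By Markov's inequality, with probability more than $1/2$ we have $\|\Gamma z\|_1\ge\frac n2\|z\|_2$ for all $z$.

Each column $a$ of $A$ has $\|a\|_2\le\sqrt n/2$. Gaussian concentration gives $\|\Gamma^\top a\|_2\le\frac32\sqrt{nr}$ except with probability $e^{-2r}\le n^{-2}$. Fix $\Gamma$ satisfying all these bounds. It has rank $r$.

The convex set $\Gamma^\top[-1,1]^n$ has support function $\|\Gamma z\|_1$, so it contains the ball of radius $n/2$. Hence there is a matrix $E$, zero in column $0$, with
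$$\Gamma^\top E=\Gamma^\top A,\qquad\|E\|_{\max}\le\eta:=3\sqrt{r/n}\le1/10.$$
The game $W=A-E$ has rank at most $k$.

In both games column $0$ is zero, and row $0$ earns at least $1/4$ against every other column. Both therefore have value $0$ and $Y_0=\{e_0\}$. If $x$ is optimal in one, then $(1-4\eta)x+4\eta e_0$ is optimal in the other. The Hausdorff distance is at most $4\sqrt2\,\eta\le17\sqrt{r/n}$. $\square$

### A.6 Proof of Theorem 4.5

*The game.* Put $\beta=10^{-3}$. Take a maximal $\beta$-separated subset of $S^k$ and add its negative. The resulting set $U$ has at most $2\cdot2001^{k+1}$ points, and every unit vector is at distance less than $\beta$ from $U$. In particular, $\operatorname{conv}U$ contains the ball of radius $1/2$.

Let $F_0$ have rows $u\in U$, and put $F=F_0(F_0^\top F_0)^{-1/2}$. The game $M=F\operatorname{diag}(\sigma_1,\dots,\sigma_{k+1})F^\top$ has the required singular values. Opposite actions have opposite payoffs, so the value is zero and
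$$X_0(M)=Y_0(M)=\Big\{x\in\Delta_n:\sum_ux_uu=0\Big\}.$$
Every such $x$ has all coordinates at most $1/2$, because $x_u=\|\sum_{w\ne u}x_ww\|_2\le1-x_u$.

Suppose that $\operatorname{rank}W\le k$ and $d_H(\mathrm{NE}(M),\mathrm{NE}(W))\le1/30$. Put $B=W^\top-v(W)J$. Since $(e_u+e_{-u})/2\in Y_0(M)$, each column has positive probability in some member of $Y_0(W)$. Complementary slackness gives $X_0(W)=\Delta_n\cap\ker B$.

*Nearly opposite pairs.* Let $u,u'\in U$ satisfy $\|u+u'\|_2\le2\beta$, and put $q=(e_u+e_{u'})/2$. Some distribution $q'$ has barycenter $-(u+u')/(4\beta)$. Then $(q+2\beta q')/(1+2\beta)$ lies in $X_0(M)$, within Euclidean distance $3\beta$ of $q$. By (1) there is $p_{u,u'}\in X_0(W)$ with
$$\|p_{u,u'}-q\|_1\le2\sqrt2\,(1/30+3\beta)\le\theta:=0.11.$$

*A false equilibrium.* For $\zeta\in S^k$, let $f(\zeta)\in\Delta_n$ have weights proportional to $(\beta-\|u-\zeta\|_2)_+$. This map is continuous. By the Borsuk–Ulam theorem, a continuous map from $S^k$ to a linear space of dimension at most $k$ takes equal values at some antipodal pair. Apply it to $W^\top f$. We obtain $\mu=f(\zeta)$ and $\nu=f(-\zeta)$ with $W^\top\mu=W^\top\nu$, and hence $B(\mu-\nu)=0$.

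Fix $w\in\operatorname{supp}\mu$ and put
$$x'=\sum_{u\in\operatorname{supp}\nu}\nu_u\,p_{w,u}-\sum_{u\in\operatorname{supp}\mu}\mu_u\,p_{-w,u}+p_{w,-w}+\tfrac12(\mu-\nu).$$
Every pair here satisfies $\|u+u'\|_2\le2\beta$. The vector $x'$ lies in $\ker B$ and has coordinate sum $1$. Replacing each $p_{u,u'}$ by $(e_u+e_{u'})/2$ turns the right side into $e_w$, so $\|x'-e_w\|_1\le3\theta$. Thus $x'_w\ge1-3\theta/2$ and $\|x'_-\|_1\le3\theta/2$.

Coordinate $u$ of $p_{u,-u}$ is at least $1/3$. Therefore $x'+3\sum_u(x'_u)_-\,p_{u,-u}$ is a nonnegative vector in $\ker B$. Its normalization $\hat x$ lies in $X_0(W)$ and satisfies
$$\hat x_w\ge\frac{1-3\theta/2}{1+9\theta/2}>0.55>\frac12+\frac1{30}.$$
So $\hat x$ is farther than $1/30$ from $X_0(M)$, a contradiction. $\square$

### A.7 Proof of Theorem 5.1

Let $(x^\star,y^\star)$ be the equilibrium, and put $v=v(M)$, $a=My^\star$, and $b=M^\top x^\star$. Then $a\le v\mathbf 1\le b$, with $a_i=v$ on $\operatorname{supp}x^\star$ and $b_j=v$ on $\operatorname{supp}y^\star$. The two supports of a unique equilibrium have equal size (Bohnenblust et al., 1950).

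*Step 1 (anchoring).* Let $M_k$ be the rank-$k$ truncation and $E=M-M_k$. Let $\Pi_x,\Pi_y$ be the orthogonal projections onto the lines spanned by $x^\star,y^\star$. Set
$$N=M-(I-\Pi_x)E(I-\Pi_y)=M_k+\Pi_xE+(I-\Pi_x)E\Pi_y.$$
Then $\operatorname{rank}N\le k+2$, $\|M-N\|_2\le\sigma_{k+1}(M)$, $Ny^\star=a$, and $N^\top x^\star=b$.

*Step 2 (sparse strategies).* Consider the polytope
$$\{x\in\Delta_n:N^\top x=b,\ \lfloor sx_i^\star\rfloor\le sx_i\le\lceil sx_i^\star\rceil\text{ for all }i\}.$$
At a vertex, at most $k+3$ coordinates lie strictly between their bounds. The others are multiples of $1/s$, so the support has size at most $k+s+3$. It is contained in $\operatorname{supp}x^\star$.

Write $x^\star$ as the mean of a random vertex. A variable in $[l,h]$ with mean $x_i^\star$ has variance at most $(x_i^\star-l)(h-x_i^\star)$. Here this is less than $x_i^\star/s$ whenever $x_i^\star>0$, and zero otherwise. Some vertex $x'$ therefore has $\|x'-x^\star\|_2^2<1/s$. Choose $y'$ in the same way, with $Ny'=a$.

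*Step 3 (uniqueness).* Enlarge the supports of $x',y'$ inside those of $x^\star,y^\star$ to sets $S,T$ of a common size $q\le k+s+3$. For strategies $x,y$, a number $t\ge0$, and a matrix $N'$, define
$$W=(I-\mathbf 1x^\top)N'(I-y\mathbf 1^\top)+(a-t\mathbf 1_{S^c})\mathbf 1^\top+\mathbf 1(b+t\mathbf 1_{T^c})^\top-vJ.$$
This expression is continuous and equals $N$ at $(x,y,t,N')=(x',y',0,N)$.

Choose $t>0$ small, and choose $x,y$ close to $x',y'$ with supports exactly $S,T$. Choose $N'$ close to $N$, of rank at most $k+s+2$, so that
$$\begin{pmatrix}N'[S,T]&\mathbf 1\\\mathbf 1^\top&0\end{pmatrix}\tag{7}$$
is nonsingular. To see that this is possible, write $N'=F_1F_2^\top$ with $k+s+2$ columns in each factor. The determinant of (7) is a polynomial in the factors. It is nonzero when $N'[S,T]=\operatorname{diag}(1,\dots,1,0)$, which needs only rank $q-1$. It is therefore nonzero on a dense set of factors.

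Now $\operatorname{rank}W\le k+s+4$, and direct multiplication gives
$$Wy=a-t\mathbf 1_{S^c},\qquad W^\top x=b+t\mathbf 1_{T^c}.$$
So $(x,y)$ is an equilibrium of value $v$, and all actions outside $S$ and $T$ are strictly worse against it.

By complementary slackness, any optimal $y''$ is supported on $T$ and has $(Wy'')_S=v\mathbf 1$. Thus $d=y''-y$ satisfies $\mathbf 1^\top d=0$ and $N'[S,T]d_T=(x^\top N'd)\mathbf 1$. Nonsingularity of (7) forces $d=0$. The same argument with the transpose shows that $x$ is the only optimal row strategy. Taking $(x,y,t,N')$ close enough to $(x',y',0,N)$ gives both required error bounds. $\square$

## Conclusion

Low rank itself can prevent a game from having the right equilibrium set, whichever compressor is used. A unique equilibrium can be reproduced to accuracy $\delta$ at rank about $2/\delta^2$, whereas a general equilibrium set can require rank $(1-O(\delta^2))n-O(1)$.

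The worst-case value of $D_k$ is thus of order $1$ whenever $k/n$ stays bounded away from $1$. For $k/n\to1$, our matching upper bound covers packing games with $k\le n-\log n$. Whether a similar bound holds for all games remains open.
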